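# Signed Averaging and a Characterization of Proper Monotone Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is monotone if its expected risk never increases with the sample size, whatever the data distribution. Every classification rule can be made monotone, but the known transformation is tied to the zero-one loss and may leave the hypothesis class. It has remained open which problems have a monotone learner that stays inside the class. We first develop *monotone signed averaging* (MSA). For every bounded loss, it reduces monotonicity at all sample sizes to one comparison with a default rule. For symmetric losses, which include classification, we then show that this comparison is governed by the asymmetry of the convex hull of the class. A binary class has a proper PAC learner that is monotone from sample size $k$ on if and only if its VC dimension is finite and its order-$k$ asymmetry is finite at every scale. For $k=0$, *chained signed averaging* (CSA) attains the optimal sample complexity, up to logarithmic factors and a constant rescaling of the accuracy. We also construct a problem with uniform convergence for which no PAC learner is monotone from any fixed sample size on.

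## Introduction

Learning curves are routinely used to decide whether more data should be collected. This practice assumes that more data cannot hurt on average. PAC bounds do not give that guarantee, since they only provide a decreasing upper envelope of the curve.

Devroye, Györfi and Lugosi (1996) asked whether a universally consistent classifier can be monotone. Viering, Mey and Loog (2019) posed the monotonicity problem for general hypothesis classes and losses, and asked how it relates to learnability. Empirical risk minimization (ERM) can be non-monotone in classification, regression and density estimation (Loog, Viering and Mey 2019).

The positive results are mainly of two kinds. For general bounded losses, Mhammedi (2021) obtained relaxed forms of monotonicity. For classification, Pestov (2022) constructed an exactly monotone consistent rule, and Bousquet et al. (2022) showed that every learner can be made exactly monotone. These exact constructions are free to use predictors outside a given class.

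This leaves the question for a prescribed class and loss. *Which learning problems have a monotone PAC learner that outputs hypotheses from the class, and how many examples does it need?* Our contributions are the following.

- For every bounded loss, we prove that monotone learning is equivalent to learning that is never worse than a default rule. The reduction costs a constant factor and $O(\epsilon^{-2}\log(1/\epsilon))$ additional examples.
- We introduce a geometric quantity $F_k$ and characterize the binary classes that are properly learnable with a curve that is monotone from size $k$ on. The characterization covers all symmetric losses with uniform convergence. For $k=0$ we give nearly matching sample complexity bounds.
- We show that closed classes of Littlestone dimension $r$ can be learned monotonically from size $r$ on, and that this starting point is optimal. Consequently, learnability does not imply monotone learnability, even if any fixed initial part of the curve is ignored.

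## Preliminaries and Notations

A learning problem consists of a class $\mathcal H$, an example space $\mathcal Z$, a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$ and a family $\mathcal P$ of distributions on $\mathcal Z$.

Learners are proper and may randomize. We describe their output by a *mixture*, that is, a probability measure $a$ on $\mathcal H$ from which the hypothesis is drawn. Write
$$\ell(a,z)=\mathbb E_{h\sim a}\ell(h,z),\qquad L_P(a)=\mathbb E_{z\sim P}\ell(a,z),\qquad L_P^*=\inf_h L_P(h).$$
An *$n$-rule* $A$ is a measurable map from $\mathcal Z^n$ to mixtures. Its mean output and its risk are
$$A[P]=\mathbb E_{S\sim P^n}A(S),\qquad R_P(A)=L_P(A[P]).$$
It is *$\epsilon$-accurate* if $R_P(A)\le L_P^*+\epsilon$ for all $P\in\mathcal P$. Let $N(\epsilon)$ be the least $n$ for which an $\epsilon$-accurate $n$-rule exists. Throughout, $\epsilon\in(0,1/2]$, $\min\emptyset=\infty$, and $c,C,\epsilon_0$ are positive absolute constants.

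**Definition 1.** A *learner* is a sequence $M=(M_n)_{n\ge0}$ of $n$-rules. It is a *PAC learner* if, for every $\epsilon$, $M_n$ is $\epsilon$-accurate for all large $n$.

**Definition 2.** A learner is *$k$-monotone* if
$$R_P(M_{n+1})\le R_P(M_n)\qquad\text{for all }n\ge k\text{ and }P\in\mathcal P.$$

The parameter $k$ covers the different conventions: the curve may start at $n=0$, at $n=1$, or after a fixed initial segment.

**Definition 3.** A rule $A$ is *$k$-harmless* if there is a $k$-rule $B$, called its *default*, with $R_P(A)\le R_P(B)$ for all $P\in\mathcal P$. Let $N_k(\epsilon)$ be the least $n\ge k$ for which an $\epsilon$-accurate $k$-harmless $n$-rule exists.

Let $U(\epsilon)$ be the least $m_0\geq1$ such that $\mathbb E\sup_h|L_P(h)-L_{\hat P}(h)|\le\epsilon$ for all $P$ and all $m\ge m_0$. Here $\hat P$ is the empirical distribution of $m$ examples. The problem has *uniform convergence* if $U$ is always finite.

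We use two standard facts (Devroye, Györfi and Lugosi 1996; Anthony and Bartlett 1999). For a $\{0,1\}$-valued class of VC dimension $d\ge1$, the expected uniform deviation is at most $C\sqrt{d/m}$. In agnostic binary classification, including the case $d=\infty$,
$$U(\epsilon)\le Cd/\epsilon^2,\qquad N(\epsilon)\ge cd/\epsilon^2\quad(\epsilon\le\epsilon_0).\tag{1}$$

## Related Work

We recall the closest guarantees and the ideas that we use. For multiclass classification, Bousquet et al. (2022) transform any learner $A$ into a monotone learner $M$ such that
$$R_P(M_n)\le R_P(A_m)+O\big(\sqrt{\log n/n}\big)\tag{2}$$
for some $m$ of order $n$. Their learner randomizes among relabelings of the hypotheses returned by $A$, and these need not lie in $\mathcal H$.

The method of Mhammedi (2021) applies to bounded losses. It is monotone with high probability, and in expectation up to an additive term that vanishes with $n$. Theorem 5 below shows that a PAC learner cannot in general avoid such a term.

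Updates that improve the expected payoff at every step are called *absolutely expedient* in the theory of learning automata (Lakshmivarahan and Thathachar 1973; Börgers, Morales and Sarin 2004). For finitely many actions with loss vector $\ell_t$, a full-information example is
$$p_{t,i}=p_{t-1,i}\big(1+\eta(\langle p_{t-1},\ell_t\rangle-\ell_{t,i})\big).\tag{3}$$
Our basic step is the two-action case of (3). We analyze it with the logarithmic potential of Prod (Cesa-Bianchi, Mansour and Stoltz 2007). Combining experts across scales goes back to Cesa-Bianchi and Lugosi (1999).

Our lower bounds resemble packing arguments for pure private learning (Beimel, Kasiviswanathan and Nissim 2010). The quantity $F_k$ is analogous to the representation dimension (Beimel, Nissim and Stemmer 2013), with the first $k$ examples in the role of public data (Alon, Bassily and Moran 2019). The difference is that $F_k$ depends on a mixture only through its losses, so hypotheses can cancel each other.

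To our knowledge, no earlier work characterizes the classes that have a proper monotone PAC learner.

## Proposed MSA and CSA Algorithms

This section gives the reduction, the characterization and the sample complexity bounds. All proofs are in the supplementary material.

### MSA and Monotone Learnability

Let $a,b$ be mixtures with $|\ell(a,z)-\ell(b,z)|\le\sigma$ for all $z$, where $\sigma>0$. Fix $\lambda\in(0,1]$, a positive $\Lambda\ge\log(1/\lambda)$, and $n\ge1$ fresh examples. *Signed averaging*, denoted $\mathrm{SA}(a,b)$, sets $p_0=\lambda$ and $\eta=\min\{1/2,\sqrt{\Lambda/n}\}$, and iterates
$$\xi_t=\frac{\ell(b,z_t)-\ell(a,z_t)}{\sigma},\qquad p_t=p_{t-1}+\eta p_{t-1}(1-p_{t-1})\xi_t,\qquad w_t=p_ta+(1-p_t)b.\tag{4}$$
Thus $w_t=(1-\alpha_t)w_{t-1}+\alpha_ta$, where the weight $\alpha_t=\eta p_{t-1}\xi_t$ may be negative.

**Lemma 1.** Every $w_t$ is a mixture. For every $P$, the sequence $\mathbb EL_P(w_t)$ is non-increasing, and
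$$\mathbb EL_P(w_n)\le L_P(a)+2\sigma\sqrt{\Lambda/n}.$$

SA can promote a candidate only if that candidate already has positive weight. MSA keeps a reserve of defaults, and each new candidate takes over the weight of its own default.

---

**Algorithm 1: MSA**

**Input:** $k$-harmless $2^j$-rules $A_j$ with defaults $B_j$, for $j\ge1$. Put $W_j=1-2^{-j}$.

1. Read the first $k$ examples $S_0$ and set $b_j=B_j(S_0)$. Output $\sum_{j\ge1}2^{-j}b_j$. Let $u_0$ be any mixture.
2. For $j=1,2,\dots$:
   - Read a block of $2^j$ fresh examples, keeping the output unchanged. At its last example, apply $A_j$ to the block to get $a_j$, and replace $b_j$ by $a_j$ in the output.
   - Run $\mathrm{SA}(a_j,u_{j-1})$ on $2^j$ fresh examples with $\lambda=2^{-j}/W_j$, $\Lambda=j$ and $\sigma=1$. After step $t$, output $W_jw_t+\sum_{i>j}2^{-i}b_i$.
   - Let $u_j$ be the last iterate of this run.

---

**Theorem 1.** MSA is $k$-monotone. For all $P\in\mathcal P$, $j\ge1$ and $n\ge k+2^{j+2}$,
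$$R_P(M_n)\le R_P(A_j)+3\sqrt{j2^{-j}}.$$

**Corollary 1.** A problem has a $k$-monotone PAC learner if and only if $N_k(\epsilon)<\infty$ for every $\epsilon$. No $k$-monotone learner is $\epsilon$-accurate at a size $n$ with $k\le n<N_k(\epsilon)$. Conversely, a single $k$-monotone learner is $\epsilon$-accurate, for every $\epsilon$, whenever
$$n\ge C\big(N_k(\epsilon/2)+\epsilon^{-2}\log(2/\epsilon)\big).$$

**Remark 1.** The loss and the family $\mathcal P$ are arbitrary here, and the default may depend on $\epsilon$. It remains to determine $N_k$.

### Asymmetry and the Characterization

**Definition 4.** A mixture $\nu$ *carries* a mixture $a$ with weight $\lambda\in(0,1]$ if some mixture $b$ satisfies
$$\lambda\ell(a,z)+(1-\lambda)\ell(b,z)\le\ell(\nu,z)\qquad\text{for all }z.\tag{5}$$
Let $\rho(\nu,a)\in[0,\infty]$ be the infimum of $\log(1/\lambda)$ over these weights.

If (5) holds for one weight, it holds for every smaller weight, by moving part of $a$ into $b$.

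**Lemma 2.** Let $V$ be a $k$-harmless $m$-rule, let $A$ be an $m$-rule, and let $\Lambda>0$. Suppose $V(S)$ carries $A(S)$ with weight $e^{-\Lambda}$ for every $S$, with $b$ measurable in $S$. Then, for every $n\ge1$, some $k$-harmless $(m+n)$-rule has risk at most $R_P(A)+2\sqrt{\Lambda/n}$ for all $P$.

For the rest of this section we make the following assumption. Countability makes every choice based on a sample measurable.

**Assumption 1.** $\mathcal Z$ is countable and $\mathcal P$ consists of all distributions on $\mathcal Z$.

**Definition 5.** The *order-$k$ asymmetry* at scale $\gamma\in(0,1]$ is
$$F_k(\gamma)=\inf_B\ \sup_Q\ \inf\big\{\rho(B[Q],a):L_Q(a)\le L_Q^*+\gamma\big\},$$
where $B$ ranges over $k$-rules and $Q$ over finitely supported distributions.

**Assumption 2 (symmetric loss).** For some $q\ge2$ and every $z$, there is a distribution $\tau_z$ on $\mathcal Z$ such that $\tau_z(z)\ge1/q$ and $L_{\tau_z}(h)$ does not depend on $h$.

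For classification with $q$ labels, $\tau_z$ redraws the label uniformly. The same choice works for every loss whose sum over the labels is constant (Ghosh, Kumar and Sastry 2017), such as the sigmoid loss or the absolute loss with binary labels.

Let $\mathcal K\subseteq[0,1]^{\mathcal Z}$ be the convex set of loss vectors of mixtures. Under Assumption 2, averaging (5) over $\tau_z$ forces equality in (5). Hence $\rho(\nu,a)$ measures how far the segment from $a$ to $\nu$ extends beyond $\nu$ inside $\mathcal K$. This is the Funk distance. For a convex body, $\inf_\nu\sup_a\rho(\nu,a)=\log(1+s)$, where $s$ is Minkowski's measure of asymmetry (Grünbaum 1963). Definition 5 allows approximation and lets the center depend on $k$ examples.

The next lemma explains why this geometry is unavoidable.

**Lemma 3.** Let $A$ be a harmless rule with default $B$. If all hypotheses have the same risk under a distribution $T$, then
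$$\ell(A[T],z)\le\ell(B[T],z)\qquad\text{for every }z\in\mathcal Z.$$

**Theorem 2.** Under Assumption 1,
$$N_k(\epsilon)\le U(\epsilon/8)+C\,\frac{1+k+F_k(\epsilon/2)}{\epsilon^2}.\tag{6}$$
If Assumption 2 also holds, then for every $\gamma\in[2\epsilon,1]$,
$$N_k(\epsilon)\ge\frac{\gamma^2\,(F_k(\gamma)-\log4)}{4q\,\epsilon^2}.\tag{7}$$

Theorem 2, Corollary 1 and (1) immediately give the characterization.

**Corollary 2.** Under Assumptions 1 and 2, a problem with uniform convergence has a $k$-monotone PAC learner if and only if $F_k(\gamma)<\infty$ for all $\gamma>0$. In particular, a binary class on a countable domain has a proper $k$-monotone agnostic PAC learner if and only if
$$\mathrm{VC}(\mathcal H)<\infty\qquad\text{and}\qquad F_k(\gamma)<\infty\ \text{ for all }\gamma>0.$$

**Remark 2.** The lower bound applies to all randomized proper learners. In particular, it applies to ERM with any tie-breaking or regularization.

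### CSA and Sample Complexity

Bounds (6) and (7) can be far apart when $F_k(\gamma)$ grows quickly as $\gamma\to0$. For $k=0$ we close this gap, up to logarithms, by using all scales together. Define
$$\Gamma(\epsilon)=\sup_{\epsilon\le\gamma\le1}\gamma^2F_0(\gamma).$$

**Assumption 3.** $\mathcal K$ is closed in the product topology.

This holds for finite classes. It also holds for every closed class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ on a countable domain, because the probability measures on $\mathcal H$ then form a compact set.

**Lemma 4.** Let $\mathcal C\subseteq[0,1]^I$ be nonempty, compact and convex, and let $f\in\mathbb R^I$. Suppose that for every finitely supported distribution $Q$ on $I$, some $g\in\mathcal C$ has $\mathbb E_Qg\le\mathbb E_Qf$. Then some $g\in\mathcal C$ satisfies $g\le f$ pointwise.

Let $\gamma_j=2^{-j}$, and let $J$ be the least index with $\gamma_J\le\epsilon/2$. For $1\le j\le J$ put $\Lambda_j=F_0(\gamma_j)+1$ and $\lambda_j=e^{-\Lambda_j}/2$. Set $\lambda_{J+1}=0$ and
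$$\omega_j=(1-\lambda_{j+1})\prod_{i=1}^j\lambda_i\qquad(0\le j\le J).$$
These weights sum to one. The proof of Theorem 3 constructs a fixed mixture $\nu$ with the following property. For every mixture $v$ there are mixtures $a_0,\dots,a_J$ such that
$$\ell(a_j,\cdot)\le\ell(v,\cdot)+\gamma_j\quad(0\le j\le J),\qquad\sum_{j=0}^J\omega_j\ell(a_j,\cdot)\le\ell(\nu,\cdot).\tag{8}$$

---

**Algorithm 2: CSA**

**Input:** an $(\epsilon/4)$-accurate rule $A$.

1. Run $A$ to obtain $v$. Choose $a_0,\dots,a_J$ satisfying (8), and set $u_J=a_J$.
2. For $j=J,\dots,1$:
   - Read $n_j=\lceil256q^2J^2\gamma_j^2(\Lambda_j+1)/\epsilon^2\rceil$ fresh examples.
   - Run $\mathrm{SA}(u_j,a_{j-1})$ with $\lambda=\lambda_j$, $\Lambda=\Lambda_j+1$ and $\sigma=2q\gamma_j$. Call its last iterate $u_{j-1}$.

**Output:** $u_0$.

---

**Theorem 3.** Under Assumptions 1–3,
$$\max\Big\{N(\epsilon),\frac{\Gamma(2\epsilon)-\log4}{4q\epsilon^2}\Big\}\ \le\ N_0(\epsilon)\ \le\ N(\epsilon/4)+Cq^2\,\frac{1+\Gamma(\epsilon/4)}{\epsilon^2}\log^3\frac4\epsilon.$$

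**Remark 3.** Uniform convergence is not needed in Theorem 3. For a closed binary class of VC dimension $d\geq 1$, the sample complexity of proper $0$-monotone learning is $(d+\Gamma(\epsilon))/\epsilon^2$, up to powers of $\log(1/\epsilon)$ and a constant rescaling of $\epsilon$. By Corollary 1, one learner attains it for all $\epsilon$ simultaneously.

## Extension to Black-box Learners

The upper bounds also extend (2) beyond the zero-one loss. Assumptions 1–3 are not required in this section.

**Corollary 3.** Let $(A_m)$ be any learner. In each case below there is a $k$-monotone learner $M$ such that
$$R_P(M_n)\le R_P(A_m)+C\sqrt{(\Lambda+\log m)/m}$$
for every $P$, every power of two $m\ge\max\{2,k\}$ and every $n\ge k+8m$.

1. $\mathcal Z$ is finite, while $\mathcal H$ and $\ell$ are arbitrary. Here $k=0$ and $\Lambda=\log(|\mathcal Z|+2)$. Moreover, $F_0(\gamma)\le\Lambda$ for all $\gamma$.
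2. $\mathcal H$ is a class of $[0,1]$-valued predictors that contains the constants $0,1$ and is closed under the measurable map $h\mapsto1-h$, and the loss is convex in the prediction. Here $k=0$ and $\Lambda=\log2$.
3. $A$ is a compression scheme (Littlestone and Warmuth 1986). That is, $A_m(S)=\kappa(z_{i_1},\dots,z_{i_k},s)$ for a fixed measurable $\kappa$, distinct indices depending on $S$, and side information $s\in\{1,\dots,t\}$. Here $\Lambda=\log(2tm^k)$.

## Examples

We first consider binary classification on a countable domain, with labels in $\{0,1\}$.

### Intervals and Thresholds

**Corollary 4.**

1. A class closed under complementation has $F_0\le\log2$. The class of all intervals of an ordered domain, including empty and unbounded ones, has $F_0\le\log4$.
2. Thresholds on $p\ge2$ points have $N_0(\epsilon)=\Theta(\epsilon^{-2}\log p)$ for $\epsilon\le\epsilon_0$.
3. Thresholds on $\mathbb N$ have a proper $1$-monotone PAC learner, but no proper $0$-monotone PAC learner.

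**Remark 4.** Thresholds are intervals. Proper monotone learnability is therefore not inherited by subclasses. No dimension that is monotone under inclusion, such as the VC or Littlestone dimension, can characterize it.

### The Starting Point of Monotonicity

**Theorem 4.** Let $r\ge1$.

1. Every closed class of Littlestone dimension $r$ has $F_r(\gamma)\le r\log(4/\gamma)$. It has a proper $r$-monotone learner with sample complexity $O(r\epsilon^{-2}\log(2/\epsilon))$.
2. There is a closed class $\mathcal H_r$ with VC and Littlestone dimension $r$ that has no proper $k$-monotone PAC learner for any $k<r$.

**Theorem 5.** There is a problem with a $[0,1]$-valued loss and $U(\epsilon)\le C/\epsilon^2$ that has no $k$-monotone PAC learner for any finite $k$.

## Conclusion

For every bounded loss, monotone learning reduces to learning without harm relative to a default. For symmetric losses with uniform convergence, the asymmetry $F_k$ decides exactly when this is possible. For $k=0$ and closed $\mathcal K$, it also nearly determines the additional sample complexity.

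Several points remain open. For non-symmetric losses we have proved only that the geometric condition is sufficient, given uniform convergence. For $k\ge1$ our quantitative bounds need not match. We do not know whether every VC class satisfies the condition for some finite $k$. Finally, we make no claim about the cost of computing the decompositions in (5).

## Supplementary Material

### Proof of Lemma 1

We have
$$p_t=p_{t-1}\big(1+\eta(1-p_{t-1})\xi_t\big),\qquad 1-p_t=(1-p_{t-1})(1-\eta p_{t-1}\xi_t).$$
Since $|\eta\xi_t|\le1/2$, it follows that $p_t\in(0,1]$.

Let $\Delta=\mathbb E\xi_t=(L_P(b)-L_P(a))/\sigma$. Then $L_P(w_t)-L_P(a)=\sigma(1-p_t)\Delta$, so
$$\mathbb E\big[L_P(w_t)-L_P(w_{t-1})\mid z_1,\dots,z_{t-1}\big]=-\sigma\eta\,p_{t-1}(1-p_{t-1})\Delta^2\le0.$$

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$. Therefore
$$\Lambda\ge\mathbb E\log\frac{p_n}{p_0}\ge\eta\sum_{t=1}^n\mathbb E[(1-p_{t-1})\Delta]-n\eta^2\ge\frac{n\eta}{\sigma}\big(\mathbb EL_P(w_n)-L_P(a)\big)-n\eta^2.$$
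The last step uses the monotonicity just proved. If $\sqrt{\Lambda/n}\le1/2$, rearranging gives the claim. Otherwise the claim follows from $L_P(w_n)-L_P(a)\le\sigma$. ∎

### Proof of Theorem 1

At the start of epoch $j$ the output is $W_{j-1}u_{j-1}+\sum_{i\ge j}2^{-i}b_i$. Replacing $b_j$ by $a_j$ changes the expected risk by
$$2^{-j}\big(R_P(A_j)-R_P(B_j)\big)\le0.$$
Since $W_jw_0=2^{-j}a_j+W_{j-1}u_{j-1}$, the SA phase starts from exactly the resulting mixture. Its examples are fresh. Lemma 1, applied conditionally on the earlier examples, shows that none of its steps increases the expected risk. Thus MSA is $k$-monotone.

Epoch $j$ ends before time $k+2^{j+2}$. Its value of $\lambda$ satisfies $\log(1/\lambda)\le j$, so the expected risk at its end is at most
$$\mathbb EL_P(u_j)+2^{-j}\le R_P(A_j)+2\sqrt{j2^{-j}}+2^{-j}\le R_P(A_j)+3\sqrt{j2^{-j}}.$$
Monotonicity extends the bound to all later times. ∎

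### Proof of Corollary 1

If $M$ is $k$-monotone and $n\ge k$, then $M_n$ is $k$-harmless with default $M_k$. This proves the lower bound.

For the upper bound, note that constant rules are $k$-harmless. Choose a $k$-harmless $2^j$-rule $A_j$ whose worst-case excess risk is within $2^{-j}$ of the infimum over such rules. Run MSA with these rules, which do not depend on $\epsilon$.

Given $\epsilon$, take the least $j$ with $2^j\ge N_k(\epsilon/2)$ and $4\sqrt{j2^{-j}}\le\epsilon/2$. A rule may ignore examples, so $A_j$ has excess risk at most $\epsilon/2+2^{-j}$. By Theorem 1, $M_n$ is $\epsilon$-accurate for $n\ge k+2^{j+2}$. This threshold has the stated order, because $k\le N_k(\epsilon/2)$. ∎

### Proof of Lemma 2

From the first $m$ examples compute $a=A(S)$ and the mixture $b$ of (5). Run $\mathrm{SA}(a,b)$ on the other $n$ examples with $\lambda=e^{-\Lambda}$ and $\sigma=1$. By Lemma 1 and (5), the risk of the output is at most $\mathbb EL_P(w_0)\le R_P(V)$. Hence the rule is $k$-harmless. The accuracy bound also follows from Lemma 1. ∎

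### Proof of Lemma 3

Let $c_T$ be the common risk under $T$, and put $P_t=(1-t)T+t\delta_z$ for $t\in(0,1)$. Then
$$R_{P_t}(A)=(1-t)c_T+t\,\ell(A[P_t],z),$$
and the same identity holds for $B$. Harmlessness gives $\ell(A[P_t],z)\le\ell(B[P_t],z)$. For every $n$, the total variation distance between $P_t^n$ and $T^n$ is at most $nt$. Letting $t\to0$ proves the claim. ∎

### Proof of Theorem 2

**Upper bound.** Assume that the right side of (6) is finite. Let $\Lambda=F_k(\epsilon/2)+1$, and choose a $k$-rule $B$ for which the supremum in Definition 5 is below $\Lambda$.

Take a sample $S$ of size $m=\max\{k,U(\epsilon/8)\}$ with empirical distribution $\hat P$. There is a mixture $A(S)$ with $L_{\hat P}(A(S))\le L^*_{\hat P}+\epsilon/2$ that $B[\hat P]$ carries with weight $e^{-\Lambda}$. Uniform deviations over mixtures equal those over $\mathcal H$. Hence
$$R_P(A)\le L_P^*+\epsilon/2+2(\epsilon/8).$$

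We next construct a harmless rule that carries $A(S)$. If $k=0$, take $V=B$. Otherwise, let $B'$ be the $k$-rule that outputs $B[\hat P']$, where $\hat P'$ is the empirical distribution of its $k$ inputs. Let $V(S)$ be the average of $B'$ over all $k$-subsets of the sample positions. Then $R_P(V)=R_P(B')$, so $V$ is $k$-harmless.

Both $V(S)$ and $B[\hat P]$ are averages of $B(z_{i_1},\dots,z_{i_k})$ over index tuples in $\{1,\dots,m\}^k$. In $B[\hat P]$, every tuple has weight $m^{-k}$. In $V(S)$, a tuple with $s$ distinct entries has weight
$$\frac{k(k-1)\cdots(k-s+1)}{m(m-1)\cdots(m-s+1)}\,k^{-k}\ \ge\ \frac{k!}{k^k}\,m^{-s}k^{-(k-s)}\ \ge\ e^{-k}m^{-k}.$$
Thus $V(S)$ carries $A(S)$ with weight $e^{-k-\Lambda}$. Lemma 2 with $n=\lceil64(k+\Lambda)/\epsilon^2\rceil$ gives (6).

**Lower bound.** Let $A$ be an $\epsilon$-accurate $n$-rule with a $k$-rule $B$ as its default. Define the $k$-rule
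$$B'(z_1,\dots,z_k)=\mathbb E\,B(z_1',\dots,z_k'),\qquad z_i'\sim\tau_{z_i}\text{ independently}.$$
Fix a finitely supported $Q$ and put $T=\sum_zQ(z)\tau_z$. Then $B'[Q]=B[T]$ and $T\ge Q/q$. All hypotheses have the same risk under $T$.

Let $\theta=2\epsilon/\gamma\le1$ and $P=(1-\theta)T+\theta Q$. The excess risk of any mixture under $P$ is $\theta$ times its excess risk under $Q$. Therefore
$$\mathbb E_{S\sim P^n}\big[L_Q(A(S))-L_Q^*\big]\le\epsilon/\theta=\gamma/2.\tag{9}$$

Let $D=dP^n/dT^n$. Since $\chi^2(Q\|T)\le q$,
$$\mathbb E_{P^n}D=\big(1+\theta^2\chi^2(Q\|T)\big)^n\le e^{qn\theta^2}.$$
By Markov's inequality, the event $G=\{D\le2e^{qn\theta^2}\}$ has $P^n(G)\ge1/2$. Put $a=\mathbb E_{P^n}[A(S)\mid G]$. The integrand in (9) is non-negative, so $L_Q(a)\le L_Q^*+\gamma$.

Let $\lambda=e^{-qn\theta^2}/4$. The density of $P^n(\cdot\mid G)$ with respect to $T^n$ is at most $1/\lambda$. Hence
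$$T^n=\lambda P^n(\cdot\mid G)+(1-\lambda)T'$$
for a probability distribution $T'$ on samples. Averaging $A$ gives $A[T]=\lambda a+(1-\lambda)b$ with $b=\mathbb E_{T'}A(S)$. By Lemma 3, $B'[Q]=B[T]$ carries $a$ with weight $\lambda$.

Since $B'$ does not depend on $Q$,
$$F_k(\gamma)\le\log4+4qn\epsilon^2/\gamma^2,$$
which proves (7). ∎

### Proof of Lemma 4

For a finite nonempty $I'\subseteq I$, the projection of $\mathcal C$ to $\mathbb R^{I'}$ is compact and convex. The minimax theorem gives
$$\min_{g\in\mathcal C}\max_{i\in I'}(g_i-f_i)=\max_{Q\text{ on }I'}\min_{g\in\mathcal C}\mathbb E_Q(g-f)\le0.$$
The closed sets $\{g\in\mathcal C:g_i\le f_i\}$ thus have the finite intersection property. Compactness gives a common point. ∎

### Proof of Theorem 3

The lower bound follows from $N_0\ge N$ and (7). For the upper bound, assume that its right side is finite. Note that $\gamma_J>\epsilon/4$ and $J\le\log_2(4/\epsilon)$.

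**Construction of (8).** For $1\le j\le J$, choose a mixture $\nu_j$ for which the supremum defining $F_0(\gamma_j)$ is below $\Lambda_j$. Let $\mathcal C_j$ be the set of loss vectors of mixtures that $\nu_j$ carries with weight $e^{-\Lambda_j}$. It is the projection of a closed convex subset of $\mathcal K\times\mathcal K$, so it is compact and convex.

Fix a mixture $v$. For every finitely supported $Q$, some element of $\mathcal C_j$ has risk at most $L_Q^*+\gamma_j\le L_Q(v)+\gamma_j$. Lemma 4 therefore gives mixtures $a_j,b_j$ with
$$\ell(a_j,\cdot)\le\ell(v,\cdot)+\gamma_j,\qquad e^{-\Lambda_j}\ell(a_j,\cdot)+(1-e^{-\Lambda_j})\ell(b_j,\cdot)\le\ell(\nu_j,\cdot).$$

Set $\pi_j=2^{-j}/(1-2^{-J})$ and $\nu=\sum_{j=1}^J\pi_j\nu_j$. This mixture does not depend on $v$. For $j\ge1$ we have $\omega_j\le2^{-j}e^{-\Lambda_j}\le\pi_je^{-\Lambda_j}$. Hence there is a mixture $a_0$ such that
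$$\sum_{j=1}^J\pi_j\big(e^{-\Lambda_j}a_j+(1-e^{-\Lambda_j})b_j\big)=\sum_{j=0}^J\omega_ja_j.$$
The first condition in (8) is automatic for $a_0$, since $\gamma_0=1$. This proves (8).

**Validity of the SA calls.** Suppose a mixture $a$ has $g:=\ell(a,\cdot)-\ell(v,\cdot)\le\gamma$. By Assumption 2,
$$0=\mathbb E_{\tau_z}g\le\tau_z(z)g(z)+(1-\tau_z(z))\gamma.$$
So $g$ takes values in $[-(q-1)\gamma,\gamma]$. The mixture $u_j$ is a convex combination of $a_j,\dots,a_J$. Thus both $u_j$ and $a_{j-1}$ satisfy the supposition with $\gamma=\gamma_{j-1}$. Their losses differ by at most $q\gamma_{j-1}=2q\gamma_j$, as required.

**Harmlessness.** Condition on $v$. Lemma 1 gives
$$\mathbb EL_P(u_{j-1})\le\lambda_j\mathbb EL_P(u_j)+(1-\lambda_j)L_P(a_{j-1}).$$
Iterating and using (8), we get $\mathbb EL_P(u_0)\le\sum_j\omega_jL_P(a_j)\le L_P(\nu)$. So CSA is $0$-harmless.

**Accuracy.** Lemma 1 and the choice of $n_j$ also give
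$$\mathbb EL_P(u_{j-1})\le\mathbb EL_P(u_j)+\epsilon/(4J).$$
Therefore $\mathbb EL_P(u_0)\le L_P(v)+\gamma_J+\epsilon/4$. Averaging over $v$ shows that CSA is $\epsilon$-accurate. Finally,
$$\sum_{j=1}^Jn_j\le J+256q^2J^3\big(\Gamma(\epsilon/4)+2\big)/\epsilon^2.\qquad∎$$

### Proof of Corollary 3

In each case we find a $k$-harmless $m$-rule $V$ that carries $A_m$ with weight $e^{-\Lambda}$. Lemma 2 with $n=m$ then gives a harmless $2m$-rule, and Theorem 1 with $2^j=2m$ gives the bound. Constant rules are used for the remaining small $j$.

1. Let $p\le|\mathcal Z|$ be the affine dimension of $\mathcal K$. The case $p=0$ is trivial. Let $g_0$ be the centroid of the closure $\overline{\mathcal K}$. The Minkowski–Radon theorem states that $g_0-(g-g_0)/p\in\overline{\mathcal K}$ for every $g\in\overline{\mathcal K}$ (Grünbaum 1963). Hence $g_0$ and $g'=g_0-(g-g_0)/(p+1)$ lie in the relative interior, and so in $\mathcal K$. Since $g_0=(g+(p+1)g')/(p+2)$, a fixed mixture with loss vector $g_0$ carries every mixture with weight $1/(p+2)$.

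2. Let $V$ be uniform on the constants $0$ and $1$. Convexity gives
$$\ell(h,z)+\ell(1-h,z)\le\ell(0,z)+\ell(1,z).$$
So (5) holds with $\lambda=1/2$, where $b$ is the law of $1-h$ for $h\sim a$.

3. Let $V(S)$ be the average of $\kappa$ over all ordered $k$-tuples of distinct positions and all values of $s$. Its risk equals that of the $k$-rule $t^{-1}\sum_s\kappa(\cdot,s)$. It is a uniform mixture of at most $tm^k$ terms, and $A_m(S)$ is one of them. ∎

### Proof of Corollary 4

1. The uniform mixture of $h$ and $1-h$ has constant loss $1/2$, for every $h$. So does the uniform mixture of an interval, the part of the domain to its left, the part to its right, and the whole domain. For the empty interval, take the left part to be the whole domain and the right part to be empty. Thus a fixed mixture with constant loss $1/2$ carries every hypothesis, with weight $1/2$ or $1/4$ respectively.

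2. Write $h_i(x)=\mathbf 1[x\le i]$ for $0\le i\le p$. For $1\le i<p$, let $Q_i$ be uniform on $(i,1)$ and $(i+1,0)$. Then $L_{Q_i}(a)=(1-a\{h_i\})/2$, so excess risk at most $1/4$ forces $a\{h_i\}\ge1/2$.

   With both labels flipped, the risk is $(1+a\{h_i\})/2$. Hence (5) implies $\nu\{h_i\}\ge\lambda a\{h_i\}$. Some $i$ has $\nu\{h_i\}\le1/(p-1)$, which gives
$$F_0(1/4)\ge\log\frac{p-1}2.$$
   The lower bound follows from (7), together with (1) for small $p$. The upper bound follows from (6), (1) and Corollary 3(1).

3. On $\mathbb N$ the same argument gives $F_0(1/4)=\infty$. On the other hand, some empirical minimizer is either $h_0$ or $h_x$ for a sample point $x$. Apply Corollary 3(3) with $k=1$ and $t=2$. ∎

### Proof of Theorem 4

**Part 1.** We combine Littlestone's (1988) standard optimal algorithm with a minimax alternative, in the spirit of Hanneke, Livni and Moran (2021).

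For a nonempty $\mathcal V\subseteq\mathcal H$ and each $x$, at least one of the two restrictions of $\mathcal V$ at $x$ has smaller Littlestone dimension. Here the empty class has dimension $-1$. Choose a label $g_{\mathcal V}(x)$ such that
$$\mathcal V_x=\{h\in\mathcal V:h(x)\ne g_{\mathcal V}(x)\}$$
has smaller dimension.

Put $\delta=\gamma/2$. Call $\mathcal V$ *regular* if some mixture $a_{\mathcal V}$ on $\mathcal H$ has loss at most $\delta$ on every example $(x,g_{\mathcal V}(x))$. If $\mathcal V$ is not regular, Lemma 4 gives a distribution $\mu_{\mathcal V}$ on the domain with $\mu_{\mathcal V}(h\ne g_{\mathcal V})>\delta$ for every $h\in\mathcal H$.

Define an $r$-rule $B$ as the mean output of the following procedure on the points $x_1,\dots,x_r$. Start with $\mathcal V=\mathcal H$. At step $i=1,\dots,r$:

- If $\mathcal V$ is regular, stop and return $a_{\mathcal V}$ with probability $1/2$. Otherwise replace $\mathcal V$ by $\mathcal V_{x_i}$.
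- If $\mathcal V$ is not regular, draw $x\sim\mu_{\mathcal V}$ and replace $\mathcal V$ by $\mathcal V_x$.

If $\mathcal V$ becomes empty, return a fixed hypothesis. If it is nonempty after $r$ steps, it has dimension zero, and we return its unique element.

Fix a finitely supported $Q$ and a minimizer $h\in\mathcal H$ of $L_Q$. Consider a step at which $h\in\mathcal V$. There are three cases.

- If $\mathcal V$ is regular and $Q(h\ne g_{\mathcal V})\le\delta$, then $L_Q(a_{\mathcal V})\le L_Q(h)+2\delta$. This mixture is returned with probability $1/2$.
- If $\mathcal V$ is regular and $Q(h\ne g_{\mathcal V})>\delta$, the procedure continues and retains $h$ with probability at least $\delta/2$.
- If $\mathcal V$ is not regular, it retains $h$ with probability at least $\delta$.

So the output has excess risk at most $\gamma$ with probability at least $(\delta/2)^r$. Let $a$ be its conditional mean on this event. Then $B[Q]$ carries $a$ with weight $(\gamma/4)^r$, which proves the bound on $F_r$. The sample complexity follows from (6), (1) and Corollary 1, since the VC dimension is at most $r$.

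**Part 2.** Let the domain be the disjoint union of $\{1,\dots,r\}\times\mathbb N$ and $\mathbb N^r$. For $s\in(\mathbb N\cup\{\infty\})^r$, let $h_s$ equal $1$ at the points $(i,s_i)$ with $s_i<\infty$. If all coordinates are finite, let it also equal $1$ at the point $s$. It is $0$ elsewhere.

The class $\mathcal H_r=\{h_s\}$ is a continuous image of a compact space, so it is closed. It shatters the $r$ points $(i,1)$. Consider the online learner that predicts $1$ only when the past forces this label. Each of its mistakes reveals a new coordinate of $s$, so it makes at most $r$ mistakes. Both dimensions therefore equal $r$.

For $s\in\mathbb N^r$, let $Q_s$ be uniform on the $r$ examples $((i,s_i),1)$. Every hypothesis other than $h_s$ errs on at least one of them. Thus excess risk at most $1/(2r)$ forces $a\{h_s\}\ge1/2$. Also $\ell(a,(s,0))=a\{h_s\}$. So if $\nu$ carries such an $a$ with weight $\lambda$, then $\nu\{h_s\}\ge\lambda/2$.

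Fix a $k$-rule $B$ with $k<r$. Draw $s$ uniformly from $\{1,\dots,p\}^r$, and then draw $S\sim Q_s^k$. Given $S$, at least one coordinate of $s$ is unobserved and still uniform. Therefore
$$\mathbb E_s\,B[Q_s]\{h_s\}=\mathbb E\,B(S)\{h_s\}\le1/p.$$
For some $s$, every admissible weight thus satisfies $\lambda\le2/p$. Since $p$ is arbitrary, $F_k(1/(2r))=\infty$, and Corollary 2 applies. ∎

### Proof of Theorem 5

Let $\mathcal Z_r$ be the example space of $\mathcal H_r$. Take $\mathcal Z=\bigsqcup_{r\ge1}\mathcal Z_r$ and $\mathcal H=\prod_{r\ge1}\mathcal H_r$. On $\mathcal Z_r$, define the loss as $2^{-r}$ times the zero-one loss of the $r$-th component.

The zero-one loss class of $\mathcal H_r$, extended by zero outside $\mathcal Z_r$, has VC dimension $r$. Hence, for every $P$ and $m$,
$$\mathbb E\sup_h|L_P(h)-L_{\hat P}(h)|\le\sum_{r\ge1}2^{-r}C\sqrt{r/m}=O(m^{-1/2}).$$

Suppose a $k$-monotone PAC learner exists. Restrict it to distributions on $\mathcal Z_{k+1}$, and keep only component $k+1$ of its output. The zero-one risk of this component is $2^{k+1}$ times the original risk. We obtain a proper $k$-monotone PAC learner for $\mathcal H_{k+1}$, contradicting Theorem 4. ∎
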